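# A Tight Oracle Lower Bound for Deterministic Dimension-Free Leaders in Sequential Zero-Sum Linear Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential algorithms of Bu, Ratliff and Mesbahi, a leader takes natural gradient or quasi-Newton steps against a best-responding follower. We ask whether a different use of the same information can be faster. The maximizing player leads, starts from the zero gain, and runs any deterministic algorithm that is not told the state dimension. Each query returns the exact value, best response, natural gradient and quasi-Newton direction, or reports that the gain is inadmissible. We consider a class of games with bounded data, one input per player, positive semidefinite state cost and no uniform stability margin. On this class, the minimax natural gradient norm after $T$ queries lies between $1/(40T)$ and $2/T$, and the quasi-Newton iteration achieves the upper bound. The value gap and the distance to the equilibrium can stay above absolute constants for all $T$ queries. Moreover, every such algorithm can be forced to respect, in total, the stepsize cap of the natural gradient method.

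## 1 Introduction

In a zero-sum linear quadratic (LQ) dynamic game, two players drive a common linear system, one minimizing and the other maximizing a quadratic cost. These games underlie $\mathcal H_\infty$ control and serve as a benchmark for multi-agent policy optimization. A sequential algorithm lets one player, the leader, update its gain $L$, while the other computes a stabilizing best response. The leader thus optimizes a function $g(L)$ whose domain it does not know.

Zhang, Yang and Başar [ZYB19] analyzed such a scheme with a projection step. Bu, Ratliff and Mesbahi [BRM19] replaced the projection by a cap $1/\lambda_{\max}(\mathbf O)$ on the stepsize, where $\mathbf O$ is the leader's curvature matrix. Their analysis bounds the sum of the squared natural gradient norms, which gives a smallest norm of $O(T^{-1/2})$ after $T$ steps. For the quasi-Newton iteration they obtain a quadratic rate, with a constant that depends on the game.

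Comparable sublinear bounds hold for mixed $\mathcal H_2/\mathcal H_\infty$ design [ZHB19]. Later work gives a global linear rate for a minimizing leader [CBJ22], last-iterate guarantees over finite horizons [WBFH25], and linear convergence of a single-loop method [Lee26]. The constants again depend on the game.

All of these are upper bounds. They leave open whether long steps, momentum, line search or extrapolation could help the leader. General minimax lower bounds such as [PL26] do not settle this, since their hard instances are not LQ games. The LQ structure also obstructs the usual constructions: the oracle is real analytic, so an exact algorithm can extract higher derivatives from nearby queries. We know of no earlier lower bound for general algorithms with this oracle.

**Contributions.** Our results concern the bounded class $\mathcal B$ of §3 and the deterministic, dimension-free algorithms of §4.

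1. For every algorithm and every $T$, there is a game in $\mathcal B$ on which each admissible query among the first $T$ has natural gradient norm above $1/(40T)$, value gap above $1/20$, and distance above $1/13$ from the equilibrium gain.
2. The quasi-Newton iteration reaches natural gradient norm at most $2/T$ on all of $\mathcal B$. On this class, the exponent $1/2$ of [BRM19] can therefore be raised to $1$ and no further.
3. On the hard game, each admissible query is a combination of earlier natural gradients, apart from a component on inert states. The absolute values of its coefficients sum to at most the sum of the earlier stepsize caps. This bound cannot be lowered by any constant factor.

The resisting oracle and the hidden rotation come from Nemirovski and Yudin [NY83]; see also [CDHS20]. Our adversary additionally inserts lightly damped modes that exclude a proposed gain while leaving all past answers unchanged. The analysis of these insertions borrows two ideas from CR geometry: propagation along small analytic discs [Tum88], and complexification along Segre varieties [BER99]. No knowledge of that subject is needed below. Item 3 has an analogue in the stepsize barriers for contractive Runge–Kutta methods [Kra91].

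## 2 Notation and Background

Gains are row vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. A *frequency* is a point of the unit circle. The space of finitely supported real sequences is $\mathbb R^\infty$. For a Schur matrix $A$ and a column $b$, we write $G(z)=(zI-A)^{-1}b$. We use two classical results.

**Theorem 2.1** (Popov's positivity theorem; see [IOW99]). *Let $A$ be Schur, $Q$ symmetric and $L$ a row. The equations*
$$X=A^\top XA+Q-EF^\top F,\qquad EF=b^\top XA+L,\qquad E=1+b^\top Xb \tag{1}$$
*have a solution with $X$ symmetric, $E>0$ and $A-bF$ Schur if and only if $1+G^*QG+2\operatorname{Re}(LG)>0$ at every frequency. This solution is unique.*

The solution depends smoothly on the data, because the linearization $\Delta\mapsto\Delta-(A-bF)^\top\Delta(A-bF)$ of the Riccati equation is invertible.

The *rank* of a family of vector fields at a point is the dimension of the space spanned there by the fields and their iterated Lie brackets.

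**Theorem 2.2** (Nagano; Chow and Rashevskii; see [AS04, Ch. 5]). *For real analytic vector fields on a real analytic manifold, the rank is constant along trajectories. If the manifold is connected and the rank is full everywhere, then any two points are joined by finitely many forward or backward trajectories.*

## 3 Balanced LQ Games and their Analytic Properties

A *balanced game* is a triple $\mathcal G=(A,b,c)$ with $\|A\|<1$, with dynamics and cost
$$x(k+1)=Ax(k)-bu_1(k)-bu_2(k),\qquad \sum_{k\ge0}\big((cx(k))^2+u_1(k)^2-u_2(k)^2\big).$$
In the notation of [BRM19], $B_1=B_2=b$, $R_1=R_2=1$ and $Q=c^\top c$. The follower plays $u_1=Kx$ and minimizes. The leader plays $u_2=Lx$ and maximizes.

Let $X_*=A^\top X_*A+Q$. The class $\mathcal B$ consists of the balanced games, of all dimensions, with
$$\|b\|<3/4,\qquad \operatorname{Tr}X_*<1 .$$

**Proposition 3.1.** *Each game in $\mathcal B$ has the stabilizing Nash equilibrium $K_*=-L_*=b^\top X_*A$, with value matrix $X_*\succeq0$ and $R_2-b^\top X_*b>7/16$.*

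*Proof.* The closed loop at $(K_*,L_*)$ is $A$. Put $\beta=b^\top X_*b<9/16$, $v_1=u_1-K_*x$ and $v_2=u_2-L_*x$. The stage cost plus the increment of $x^\top X_*x$ equals $v_1^2-v_2^2+\beta(v_1+v_2)^2$. This is nonnegative when $v_2=0$ and nonpositive when $v_1=0$. Summing along a stable trajectory gives the saddle inequalities. ∎

These games therefore satisfy the standing assumption of [BRM19].

For fixed $L$, the substitution $F=K+L$ turns the follower's Riccati equation into (1). We call $L$ *admissible* if (1) has the solution described in Theorem 2.1. The best response is then $K=F-L$. The value, natural gradient and curvature of [BRM19, §5], with identity initial covariance, are
$$g(L)=\operatorname{Tr}X,\qquad N_g(L)=-2\big(L+b^\top X(A-bF)\big),\qquad \mathbf O(L)=1-b^\top Xb+\frac{(b^\top Xb)^2}{E}.$$
The gain $L=0$ is admissible. It has $X\succeq0$, and hence $E\ge1$.

**Proposition 3.2.** *On the unit circle, let $s=1+|cG|^2$ and $\Phi_L=s+2\operatorname{Re}(LG)$. Then $L$ is admissible if and only if $\Phi_L>0$ everywhere. In that case:*

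*(a) $N_g(L)=-2F$ and $\mathbf O(L)=1/E$.*

*(b) With $W=1+FG$, we have $\Phi_L=E|W|^2$, and $|W|\le1$ at some frequency.*

*(c) The matrix $P=X_*-X$ solves $P=A^\top PA+EF^\top F$. In particular $P\succeq0$, and $E<2$ for games in $\mathcal B$.*

*Proof.* The criterion is Theorem 2.1, and (a) and (c) follow by substitution from (1). For complex $x$ and $v$, equation (1) gives
$$|cx|^2+|v|^2-2\operatorname{Re}(\bar vLx)+(Ax-bv)^*X(Ax-bv)-x^*Xx=E|v-Fx|^2 .$$
Take $v=1$ and $x=-G(z)$. Then $Ax-bv=zx$, and we obtain $\Phi_L=E|W|^2$.

Finally, $W(z)=\det(zI-A+bF)/\det(zI-A)$ has no zeros or poles in $|z|\ge1$, and $W(\infty)=1$. The maximum principle applied to $1/W$ completes (b). ∎

## 4 Oracle Model for the Leader

At an admissible gain, the oracle returns $g(L)$, $K$, $N_g(L)$ and $\mathbf O(L)$ exactly. These include the quasi-Newton direction $\mathbf O^{-1}N_g$. At any other gain the oracle returns the symbol $\bot$, and the algorithm may continue. By Proposition 3.2, an answer other than $\bot$ is equivalent to the triple $(F,E,\operatorname{Tr}X)$.

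We regard every game as acting on $\mathbb R^\infty$ by padding $(A,b,c)$ with zeros. A deterministic *dimension-free algorithm* first queries $L^0=0$. It then chooses each $L^t\in\mathbb R^\infty$, for $t=1,\dots,T$, as an arbitrary function of the earlier answers. Its output counts as its last query.

We impose no continuity, span or computability condition. The model covers momentum, backtracking, finite differences, Anderson extrapolation and secant updates built from these answers.

We record how the oracle behaves under a change of embedding. Let $U:\mathbb R^n\to\mathbb R^\infty$ be a linear isometry, and consider the game $(UAU^\top,Ub,cU^\top)$. Write a gain as $L=\ell U^\top+\nu$ with $\nu U=0$. Then $\Phi_L=\Phi_\ell$, so $L$ is admissible exactly when $\ell$ is. If the answer to $\ell$ is $(F,E,\operatorname{Tr}X)$, substitution in (1) shows that the answer to $L$ is
$$\big(FU^\top+\nu/E,\ \ E,\ \ \operatorname{Tr}X-\|\nu\|^2/E\big). \tag{2}$$

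## 5 Upper Bound: quasi-Newton Iterations

From an admissible $L$, consider the step $L'=L+\theta\,\mathbf O^{-1}N_g(L)=L-2\theta EF$. Proposition 3.2 gives
$$\Phi_{L'}=E|W-2\theta|^2+4E\theta(1-\theta). \tag{3}$$
Thus $L'$ is admissible whenever $0<\theta<1$. The stepsize cap of [BRM19] is $\theta=1$. At the cap, $L'$ is inadmissible exactly when $W$ takes the value $2$ on the unit circle.

The quasi-Newton iteration of [BRM19] is the choice $\theta=1/2$. For a single leader input it coincides with their natural gradient iteration.

**Theorem 5.1.** *On every game in $\mathcal B$, the quasi-Newton iterates from $L_0=0$ satisfy*
$$\sum_{j\ge1}\|N_g(L_j)\|\le2\big(g(L_*)-g(0)\big)<2 .$$
*In particular, $\min_{1\le j\le T}\|N_g(L_j)\|<2/T$.*

*Proof.* The update is $L_{j+1}=L_j-E_jF_j=-b^\top X_jA$. Let $\Delta=X_{j+1}-X_j$. Subtracting the two instances of (1) gives
$$\Delta=(A-bF_{j+1})^\top\Delta(A-bF_{j+1})+E_j\big(F_j^\top F_j+F_{j+1}^\top F_{j+1}\big),\qquad E_{j+1}F_{j+1}=b^\top\Delta A .$$
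The first identity yields $0\preceq X_j\preceq X_{j+1}\preceq X_*$, so $E_{j+1}\ge1$. The second then yields $\|F_{j+1}\|\le\operatorname{Tr}\Delta$. Sum over $j$. ∎

Summing the increments of a monotone Riccati sequence is a familiar device; it appears, for example, in [Lee26].

## 6 Hiding Modes from the Leader

### 6.1 Motivation

A hidden rotation confines the useful part of each query to the span of the past natural gradients. The coefficients, however, may be arbitrarily large. To exclude a query, the adversary needs a frequency at which its function $\Phi_L$ is not positive.

At any frequency, the values of the spectral factors $W$ of the past queries form a point on a certain manifold. We shall show that the adversary can realize a dense set of points of this manifold without changing any past answer. It can therefore refuse every query for which $\Phi_L$ is negative somewhere on the manifold.

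### 6.2 Schedules and their manifolds

A *schedule* is a real array $(\gamma_{ji})_{0\le i<j\le r}$. Its rows $\gamma_j$ are padded with zeros, and $\gamma_0=0$. The schedule *runs* on a game if the gains
$$L_j=-\sum_{i<j}\gamma_{ji}F_i,\qquad j=0,\dots,r,$$
are successively admissible. Here $F_i,E_i,X_i,W_i$ denote the quantities of §3 at $L_i$.

Fix a schedule and positive numbers $E_0,\dots,E_r$. For variables $s\in\mathbb R$ and $W_j\in\mathbb C$, put
$$Z_j=\overline{W_j},\qquad \xi_j=2-W_j-Z_j,\qquad \Phi_j=s+\sum_{i<j}\gamma_{ji}\xi_i,$$
$$M_j=\{(s,W_0,\dots,W_j):\ s>1,\ \ E_iW_iZ_i=\Phi_i>0\text{ for all }i\le j\}.$$
We write $M=M_r$ and $M_{-1}=(1,\infty)$. The set $M_j$ is the product of a circle with the open subset $\{\Phi_j>0\}$ of $M_{j-1}$, so it is a real analytic manifold.

Suppose the schedule runs on $\mathcal G$ and produces these values $E_j$. By Proposition 3.2(b), the point
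$$p_{\mathcal G}(z)=(s(z),W_0(z),\dots,W_r(z))$$
lies in $M$ whenever $s(z)>1$, and $\Phi_j$ takes the value $\Phi_{L_j}(z)$ there.

Since $\operatorname{Re}W_i=1-\xi_i/2$, a real vector $(s,\xi_0,\dots,\xi_j)$ comes from a point of $M_j$ whenever
$$s>1\quad\text{and}\quad\Phi_i>E_i(1-\xi_i/2)^2\ \text{ for all } i\le j. \tag{4}$$

The *reflection* of row $k$ is the row obtained from $\gamma_k$ by placing $2E_k$ in position $k$. It describes the step from $L_k$ with $\theta=1$. We call the schedule *safe* if:

- its rows are distinct;
- no row is the reflection of an earlier row; and
- $\Phi_j\ge0$ on $M_{j-1}$ for every $j$.

Define a complex vector field $D$ by
$$Ds=1,\qquad DZ_j=0,\qquad E_jZ_j\,DW_j=1-\sum_{i<j}\gamma_{ji}DW_i .$$
The last right-hand side is $D\Phi_j$, so $D$ is tangent to each $M_j$.

**Lemma 6.1.** *For a safe schedule, each $M_j$ is connected, and the real and imaginary parts of $D$ have full rank at every point of $M_j$.*

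The proof is in Appendix B.

### 6.3 Inserting a lightly damped mode

For $p\in M$ and small $\kappa\in\mathbb C$, let $\rho=(s-1)(\kappa+|\kappa|^2/2)$. Let $m_0,\dots,m_r$ be the small solutions of
$$E_j\big(Z_jm_j+\tfrac12|m_j|^2\big)=\rho-\sum_{i<j}\gamma_{ji}m_i, \tag{5}$$
and define
$$J(p,\kappa)=(s+2\operatorname{Re}\rho,\ W_0+m_0,\dots,W_r+m_r).$$
By the implicit function theorem, $J$ is smooth on a neighborhood of $M\times\{0\}$. We shrink this neighborhood so that $|\kappa|<1$ and $|m_j|<|W_j|$ on it. Taking real parts in (5) shows that $J$ has values in $M$. Linearizing (5) gives, locally uniformly in $p$,
$$J(p,\kappa)=p+(s-1)(\kappa D+\bar\kappa\bar D)(p)+O(|\kappa|^2). \tag{6}$$

An *observable* is a real affine combination of finitely many of the quantities
$$E_j,\quad \operatorname{Tr}X_j,\quad F_iF_j^\top,\quad \|b\|^2,\quad \operatorname{Tr}X_*,\quad s(z),\quad \|G(z)\|^2,\quad \operatorname{Re}W_j(z),\quad \operatorname{Im}W_j(z),$$
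at fixed frequencies $z$. In each dimension, it is a smooth function of $(A,b,c)$ on the open set where the schedule runs.

**Lemma 6.2** (Insertion). *Suppose the schedule runs on $\mathcal G$ with values $E_j$. Let $\zeta$ be a nonreal frequency with $p=p_{\mathcal G}(\zeta)\in M$, and let $(p,\kappa)$ lie in the domain of $J$. Then there is a smooth family of balanced games $\mathcal I(\mathcal G',\kappa',\tau)$ with two additional states, defined for $(\mathcal G',\kappa')$ near $(\mathcal G,\kappa)$ and small $\tau>0$, with the following properties.*

*(a) The schedule runs on every game of the family.*

*(b) Each observable that involves neither $\zeta$ nor $\bar\zeta$ extends smoothly to $\tau=0$, where it equals its value on $\mathcal G'$.*

*(c) The point $p_{\mathcal I}(\zeta)$ extends smoothly to $\tau=0$, and its value at $(\mathcal G,\kappa',0)$ is $J(p,\kappa')$.*

The proof is in Appendix A.

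### 6.4 Keeping past answers exact

An insertion changes the past answers slightly, and we must undo this change exactly. The difficulty is that the answers need not be independent functions of the game. The following bookkeeping handles this.

A *commitment* is a finite ordered list of constraints such that the set $\mathcal C$ of balanced games, of all dimensions, satisfying them is nonempty. Each constraint is of one of three kinds.

- An *open* constraint is a strict inequality for an observable, or the admissibility of a new row of the schedule.
- A *regular* constraint requires that an observable $\psi$ take a given value. It also requires that $d\psi$ be independent of the differentials of the earlier regular observables.
- A *passive* constraint requires that $\psi$ take a given value. It is permitted only if $d\psi$ lies in the span of the earlier regular differentials at *every* game satisfying the earlier constraints.

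Differentials are taken with respect to $(A,b,c)$ in the dimension of the game at hand.

Any observable $\psi$ can be *frozen*, that is, made constant on $\mathcal C$ by appending one constraint. If $d\psi$ is independent of the regular differentials at some game of $\mathcal C$, we append a regular constraint with the value of $\psi$ at that game. Otherwise we append a passive constraint with its value at any game of $\mathcal C$.

For the rest of this section, fix a commitment in which all $E_j$ are frozen, the schedule is safe, and $s(1)>1$ on $\mathcal C$. A nonreal frequency is *free* if neither it nor its conjugate occurs in the list. All but finitely many frequencies are free.

**Lemma 6.3.** *In Lemma 6.2, let $\mathcal G\in\mathcal C$ and let $\zeta$ be free. Let $(\mathcal G'(\tau),\kappa'(\tau))$ be a smooth path starting at $(\mathcal G,\kappa)$. If the games $\mathcal G_\tau=\mathcal I(\mathcal G'(\tau),\kappa'(\tau),\tau)$ give all regular observables their prescribed values, then $\mathcal G_\tau\in\mathcal C$ for small $\tau>0$.*

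*Proof.* By Lemma 6.2(a) and (b), the open constraints hold for small $\tau$. The regular observables have independent derivatives in $\mathcal G'$ at $\tau=0$, and hence for small $\tau$. By the chain rule, their differentials at $\mathcal G_\tau$ are independent.

Now take the passive constraints in order. Suppose the path satisfies all constraints preceding the one on $\psi$. Along the path, $d\psi$ is then a combination of differentials of observables that are constant in $\tau$. Hence $\psi(\mathcal G_\tau)$ is constant. Its limit as $\tau\downarrow0$ is $\psi(\mathcal G)$, which is the prescribed value. ∎

**Lemma 6.4** (Density). *The points $p_{\mathcal G}(\zeta)$ with $\mathcal G\in\mathcal C$, $\zeta$ free and $s(\zeta)>1$ are dense in $M$.*

*Proof.* Let $\mathcal R$ be the closure of these points in $M$. It is nonempty because $s(1)>1$.

Take such a point $p=p_{\mathcal G}(\zeta)$, and a pair $(p,\kappa)$ in the domain of $J$. By Lemma 6.2(b) and the implicit function theorem, we can choose $\mathcal G'(\tau)$, with $\kappa'=\kappa$, so that the regular observables keep their values. Lemmas 6.3 and 6.2(c) then give $J(p,\kappa)\in\mathcal R$. By continuity, the same holds for every $p\in\mathcal R$.

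By (6), the $k$-fold iterate of $J(\cdot,\kappa/k)$ is a consistent one-step scheme for the real field $(s-1)(\kappa D+\bar\kappa\bar D)$. Letting $k\to\infty$ shows that $\mathcal R$ is invariant under the flow of this field, for every $\kappa\in\mathbb C$. The positive factor $s-1$ does not change the trajectories. Lemma 6.1 and Theorem 2.2 now give $\mathcal R=M$. ∎

Reflections need separate treatment. By (3), their function $\Phi_L$ can vanish but is never negative.

**Lemma 6.5** (Excluding reflections). *For each $k\le r$, the commitment can be extended so that $W_k(\zeta)=2$ on $\mathcal C$ at some fixed frequency $\zeta$.*

*Proof.* We first find $p\in M$ with $W_k=2$ and $DW_k\neq0$.

Take a game in $\mathcal C$. By Proposition 3.2(b), there is a frequency at which $\Phi_k\le E_k$. Starting from the values at that frequency, increase $s$ with $\xi_0,\dots,\xi_{k-1}$ fixed until $\Phi_k=4E_k$. Now (4) holds for $M_{k-1}$, and $(s,\xi_0,\dots,\xi_{k-1})$ are local coordinates on $M_{k-1}$.

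The function $D\Phi_k$ cannot vanish on an open piece of the hypersurface $\{\Phi_k=4E_k\}$. Otherwise $D$, $\bar D$ and all their brackets would be tangent to that piece, contradicting Lemma 6.1. Choose an open piece on which $D\Phi_k\ne0$, and set $W_k=2$ over it. There $DW_k=D\Phi_k/(2E_k)\neq0$.

We extend these points to $M_l$ for $l=k+1,\dots,r$ in turn. Suppose the points obtained in $M_{l-1}$ cover, in the variables $(s,\xi)$, a nonempty open subset of the affine space $\{\Phi_k=4E_k,\ \xi_k=-2\}$. Safety gives $\Phi_l\ge0$ on this subset. If $\Phi_l$ vanished identically there, then
$$\Phi_l=(\Phi_k-4E_k)+\mu(\xi_k+2)$$
for some real $\mu$. Comparing constant terms gives $\mu=2E_k$, so row $l$ would be the reflection of row $k$. Hence $\Phi_l>0$ on a nonempty open subset. Over that subset, $\xi_l$ may range over an interval around $2$. This completes the induction and produces $p$.

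By (6), the $W_k$-coordinate of $J(p,\kappa)$ has an invertible derivative in $\kappa$ at $\kappa=0$. So for every $p'$ near $p$, there is a small $\kappa$ at which the $W_k$-coordinate of $J(p',\kappa)$ equals $2$ and still has an invertible derivative. By Lemma 6.4, we may take $p'=p_{\mathcal G}(\zeta)$ with $\mathcal G\in\mathcal C$ and $\zeta$ free.

Consider the regular observables together with $W_k(\zeta)$ on the family $\mathcal I(\mathcal G',\kappa',\tau)$. At $(\mathcal G,\kappa,0)$, their derivative in $(\mathcal G',\kappa')$ is block triangular and surjective. The implicit function theorem gives a path along which the regular values are kept and $W_k(\zeta)=2$. For small $\tau>0$, this path lies in $\mathcal C$ by Lemma 6.3, and the derivative remains surjective. We may therefore append $\operatorname{Re}W_k(\zeta)=2$ and $\operatorname{Im}W_k(\zeta)=0$ as regular constraints. ∎

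## 7 Lower Bound: a Resisting Oracle

### 7.1 Construction

Fix $T\ge1$. The adversary begins with row $0$ and the open constraints
$$\|b\|<3/4,\qquad \operatorname{Tr}X_*<1,\qquad s(1)>100T^2,\qquad \|G(1)\|<300T^2. \tag{7}$$
These hold for the scalar game with
$$\delta=\frac1{400T^2},\qquad A=1-\delta,\qquad b=\frac1{\sqrt2},\qquad c^2=\frac{1-A^2}{2}.$$
Indeed, this game has $X_*=1/2$, $G(1)=200\sqrt2\,T^2$ and $s(1)=1+(2-\delta)/(4\delta)$.

Whenever a row $j$ is added, including row $0$, the adversary freezes $E_j$, $\operatorname{Tr}X_j$ and $F_iF_j^\top$ for all $i\le j$. It then chooses $f_j\in\mathbb R^\infty$ with $f_if_j^\top=F_iF_j^\top$ for all $i\le j$. It does so by adding, to a combination of $f_0,\dots,f_{j-1}$, a multiple of a unit vector orthogonal to those vectors and to all queries made so far.

Given a query $L$, the adversary writes
$$L=-\sum_{i\le r}\gamma_if_i+\nu,\qquad \nu\perp f_0,\dots,f_r.$$
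It regards the coefficients as a candidate row $\gamma$ and puts $\Phi=s+\sum_i\gamma_i\xi_i$. It then applies the first rule that fits.

1. If $\gamma$ equals row $j$ of the schedule, answer $(f_j+\nu/E_j,\ E_j,\ \operatorname{Tr}X_j-\|\nu\|^2/E_j)$.
2. If $\gamma$ is the reflection of row $k$, extend the commitment by Lemma 6.5 and answer $\bot$.
3. If $\Phi(z)<0$ for some game in $\mathcal C$ and some frequency $z$, append this inequality and answer $\bot$.
4. If no game in $\mathcal C$ has $\Phi>0$ at all frequencies, answer $\bot$.
5. Otherwise, append $\gamma$ as an admissible row $j=r+1$, freeze its data, choose $f_j$, and answer as in rule 1.

**Lemma 7.1.** *The schedule remains safe. After the queries $L^0,\dots,L^T$, there is a game in $\mathcal B$ whose oracle gives exactly the answers that were announced.*

*Proof.* When rule 5 applies, the new row is neither a duplicate nor a reflection. Since rule 3 did not apply, $\Phi\ge0$ at every point $p_{\mathcal G}(z)$ with $\mathcal G\in\mathcal C$. Lemma 6.4 then gives $\Phi\ge0$ on $M_r$. Thus safety is preserved.

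Choose any game $\mathcal G$ in the final set $\mathcal C$, and let $n$ be its dimension. The vectors $f_j$ have the same Gram matrix as the $F_j$. They are also orthogonal to every residual $\nu$ that occurred. Hence there is an isometry $U:\mathbb R^n\to\mathbb R^\infty$ with $F_jU^\top=f_j$ for all $j$ and $\nu U=0$ for all these residuals.

Embed $\mathcal G$ by $U$. The resulting game is finite dimensional and belongs to $\mathcal B$ by (7). The answers under rules 1 and 5 are correct by (2). The set $\mathcal C$ only shrinks, so each query refused under rules 2–4 has $\Phi\le0$ at some frequency of the final game. It is therefore inadmissible. ∎

### 7.2 Complexity Analysis

Safety limits both the total stepsize and the progress made at a given frequency.

**Lemma 7.2.** *Let a safe schedule run on a game in $\mathcal B$, and let $j\ge1$.*

*(a) We have $\sum_i|\gamma_{ji}|\le2\sum_{i<j}E_i$.*

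*(b) Put $y_i=\Phi_{L_i}(1)^{1/2}$ and $y=\min_{i<j}y_i$. If $y>2\sqrt2$, then $y_j\ge y-2\sqrt2$.*

*Proof.* (a) Let $S_i=\sum_l|\gamma_{il}|$. Take $\xi_i=-2\operatorname{sign}\gamma_{ji}$ for $i<j$, and take any $s>\max_{i<j}(2S_i+4E_i)$. Then $s>1$, because $E_0\ge1$. Moreover,
$$\Phi_i\ge s-2S_i>4E_i\ge E_i(1-\xi_i/2)^2\qquad(i<j).$$
By (4) and safety, $\Phi_j=s-2S_j\ge0$. Hence $S_j\le\max_{i<j}(S_i+2E_i)$, and (a) follows by induction.

(b) Let $(s,\xi)$ be the values at frequency $1$. Put $d=\sqrt2$ and $\mu=d/(y-d)\in(0,1)$. For any $\sigma>-\mu(y-2d)^2$, consider the vector $(\mu s+\sigma,\mu\xi)$. At this vector, $\Phi_i$ takes the value $\mu y_i^2+\sigma$.

For $i<j$, we have
$$\mu y_i^2-\big((1-\mu)d+\mu y_i\big)^2=(1-\mu)\big(\mu(y_i-d)^2-d^2\big)\ge\mu(y-2d)^2 .$$
Since $E_i<d^2$ and $E_i|W_i(1)|^2=y_i^2$, it follows that
$$\mu y_i^2+\sigma>\big((1-\mu)d+\mu y_i\big)^2\ge E_i\big(1-\mu+\mu\operatorname{Re}W_i(1)\big)^2=E_i(1-\mu\xi_i/2)^2 .$$
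The first inequality with $i=0$ also gives $\mu s+\sigma>1$. Thus (4) holds for $M_{j-1}$, and safety yields $\mu y_j^2+\sigma\ge0$. Let $\sigma$ decrease to $-\mu(y-2d)^2$. ∎

**Theorem 7.3.** *For every $T\ge1$ and every deterministic dimension-free algorithm using the oracle of §4, there is a game in $\mathcal B$ with the following properties.*

*(a) Every admissible query $L^t$ with $0\le t\le T$ satisfies*
$$\|N_g(L^t)\|>\frac1{40T},\qquad g(L_*)-g(L^t)>\frac1{20},\qquad \|L^t-L_*\|>\frac1{13}.$$

*(b) There is an orthogonal projection $\Pi$ with $A=\Pi A\Pi$, $b=\Pi b$ and $c=c\Pi$ such that every admissible query has a representation*
$$L^t\Pi=\sum_i\eta_{ti}\,N_g(L^i)\Pi,\qquad \sum_i|\eta_{ti}|\le\sum_i\frac1{\mathbf O(L^i)} .$$
*The sums run over the admissible queries with $i<t$.*

**Remark 7.4.** Together with Theorem 5.1, part (a) gives
$$\frac1{40T}\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathcal B}\ \min_{\substack{t\le T\\ L^t\text{ admissible}}}\|N_g(L^t)\|\ \le\ \frac2T .$$
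The bound in (b) cannot be multiplied by a constant below $1$, even for $T=1$. Indeed, (3) shows that every positive stepsize below the cap is admissible.

*Proof of Theorem 7.3.* Take the game of Lemma 7.1. Its schedule has $r\le T$, and each admissible query has the form $L^t=L_jU^\top+\nu$ for some row $j$.

For (b), let $\Pi=UU^\top$. Each row $i<j$ was created by an earlier admissible query. That query has projected natural gradient $-2f_i$ and curvature $1/E_i$. Give it the coefficient $\gamma_{ji}/2$ and apply Lemma 7.2(a).

For (a), formula (2) shows that $\nu$ can only increase the three quantities. We may therefore work with $L_j$ in the game before embedding. By (7), Lemma 7.2(b) and induction,
$$y_j>10T-2\sqrt2\,j>7T .$$
Put $v=G(1)$, so that $\|v\|<300T^2$ and $Av=v-b$. Then
$$\sqrt{E_j}\,|F_jv|=\sqrt{E_j}\,|W_j(1)-1|\ge y_j-\sqrt2>5.5\,T .$$
Consequently,
$$\|N_g(L_j)\|=2\|F_j\|>\frac{11T}{300\sqrt2\,T^2}>\frac1{40T}.$$

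Next let $P=X_*-X_j\succeq0$. Proposition 3.2(c) gives
$$2b^\top Pv-b^\top Pb=v^\top(P-A^\top PA)v=E_j(F_jv)^2>30T^2 .$$
Hence $g(L_*)-g(L_j)=\operatorname{Tr}P\ge\|P\|>30/600=1/20$.

Finally, $F=0$ at $L_*$, so $\Phi_{L_*}$ is a constant below $2$. Therefore
$$2(L_j-L_*)v=y_j^2-\Phi_{L_*}(1)>47T^2,$$
and $\|L_j-L_*\|>47/600>1/13$. ∎

## 8 Comments on the Scope of the Lower Bound

The hard game has bounded data and a uniform bound $R_2-b^\top X_*b>7/16$. Its dimension and its stability margin, however, depend on the algorithm as well as on $T$, and the proof gives no bound on either. Theorem 7.3 is thus compatible with linear or quadratic rates whose constants depend on the game. It shows that no algorithm in the model can drive the value gap to zero at a rate that is uniform over $\mathcal B$.

The theorem does not cover randomized algorithms or algorithms that are given the dimension. The oracle does not return the matrix $X$ or the Euclidean gradient of $g$. The state cost is positive semidefinite, as in [BRM19], and we make no claim under a uniform positive lower bound on $Q$.

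## 9 Concluding Remarks

Among deterministic dimension-free algorithms with the oracle of §4, the quasi-Newton leader is minimax optimal on $\mathcal B$ for the natural gradient norm, up to a constant factor. The stepsize cap, introduced in [BRM19] as a sufficient condition for stabilization, also limits the total stepsize of every algorithm in this model. Two questions remain open: whether the dimension of the hard game can be bounded in terms of $T$ alone, and whether Euclidean gradients allow a faster rate.

## Appendix A: Proof of the Insertion Lemma

**Eliminating $X$.** For a row $F$, define
$$\varphi_F(x)=\sum_{k\ge0}(FA^kb)\,x^{k+1}=FG(1/x),\qquad \|\varphi_F\|^2=\sum_{k\ge0}(FA^kb)^2 .$$
The first equation in (1) gives $X=\sum_k(A^\top)^k(c^\top c-EF^\top F)A^k$. The other two equations become
$$EF\big(I+\varphi_F(A)\big)=L+c\,\varphi_c(A),\qquad E\big(1+\|\varphi_F\|^2\big)=1+\|\varphi_c\|^2. \tag{8}$$
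At a stabilizing solution, the Jacobian of (8) in $(F,E)$ is invertible. Indeed, a vector in its kernel induces a variation $\Delta$ of $X$ with $\Delta=(A-bF)^\top\Delta(A-bF)$. Hence $\Delta=0$, and (1) forces the variations of $E$ and $F$ to vanish.

**The family.** Let $\mathcal G'=(A,b,c)$, and put
$$\varepsilon=\tau^3,\qquad a=(1-\varepsilon)\zeta,\qquad h=\kappa'\,cG(\zeta).$$
Identify $\mathbb R^2$ with $\mathbb C$. For $m\in\mathbb C$, let $\lambda_m$ be the real linear functional $w\mapsto2\tau^2\operatorname{Re}(\zeta mw)$. Define
$$\mathcal I(\mathcal G',\kappa',\tau)=\big(A\oplus a,\ (b,\tau),\ (c,\lambda_h)\big),$$
where $a$ acts by multiplication. The new state matrix has norm below $1$.

In this game, the row $(F,\lambda_m)$ has transfer function
$$FG(z)+\frac{\varepsilon\zeta m}{z-a}+\frac{\varepsilon\bar\zeta\bar m}{z-\bar a}. \tag{9}$$
Let $\varphi^+(x)$ be the value of (9) at $z=1/x$. Then
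$$\varphi^+(A)=\varphi_F(A)+O(\varepsilon),\qquad \|\varphi^+\|^2=\|\varphi_F\|^2+O(\varepsilon),\qquad \varphi^+(a)=\overline{FG(\zeta)}+\tfrac12\bar m+O(\varepsilon).$$
All three expressions are smooth at $\varepsilon=0$. To see this, note that $\zeta^2\ne1$, so the only denominator that vanishes is $1-|a|^2=\varepsilon(2-\varepsilon)$. It produces the term $2\varepsilon|m|^2/(2-\varepsilon)$ in the second expression and the term $\bar m(1-\varepsilon)/(2-\varepsilon)$ in the third. The same statements hold for the row $(c,\lambda_h)$.

**Solving the equations.** For a leader gain $(L,\lambda_l)$, we seek a solution of (8) of the form $((F,\lambda_m),E)$. On the new block, $\varphi^+(A\oplus a)$ is multiplication by $\varphi^+(a)$, and we equate the subscripts of $\lambda$ on the two sides. The resulting system in $(F,E,m)$ is smooth at $\varepsilon=0$. There it splits into (8) for $\mathcal G'$ and the equation
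$$E\big(\overline{W(\zeta)}\,m+\tfrac12|m|^2\big)=l+(s(\zeta)-1)\big(\kappa'+\tfrac12|\kappa'|^2\big).$$
The derivative of the left side in $m$ is invertible when $|m|<|W(\zeta)|$.

For row $j$ of the schedule we have $l=-\sum_i\gamma_{ji}m_i$, so the last equation is (5). We apply the implicit function theorem to one row after another. This gives solutions $(F_j,E_j,m_j)$ that are smooth in $(\mathcal G',\kappa',\varepsilon)$ near $(\mathcal G,\kappa,0)$.

**Stability.** The closed-loop characteristic polynomial for row $j$ is $\det(zI-A)(z-a)(z-\bar a)$ multiplied by one plus (9). At $\varepsilon=0$, it equals $\det(zI-A+bF_j)(z-\zeta)(z-\bar\zeta)$. The simple root $\zeta$ moves to
$$\zeta\Big(1-\varepsilon\Big(1+\frac{m_j}{W_j(\zeta)}\Big)+O(\varepsilon^2)\Big).$$
Since $|m_j|<|W_j(\zeta)|$, this root and its conjugate lie in the open unit disc for small $\varepsilon>0$. The other roots remain inside by continuity. Our solutions are therefore the stabilizing ones, which proves (a).

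**Observables.** Part (b) is clear for $E_j$, the inner products $F_iF_j^\top$ and $\|b\|^2$. At $z\ne\zeta,\bar\zeta$, it follows from (9) for $s(z)$ and $W_j(z)$. The new block of $G(z)$ is smooth and of size $O(\tau)$.

The state matrix is block diagonal, so the diagonal blocks of $X_j$ solve separate Lyapunov equations. The old block is smooth and has the required limit. The new block has trace
$$\frac{4\tau^4\big(|h|^2-E_j|m_j|^2\big)}{1-|a|^2}=\frac{4\tau\big(|h|^2-E_j|m_j|^2\big)}{2-\tau^3},$$
which is smooth and vanishes at $\tau=0$. The same computation without $m_j$ applies to $X_*$. This proves (b).

At $z=\zeta$, the middle term of (9) equals $m$, and the last term is smooth and $O(\varepsilon)$. So the new value of $W_j(\zeta)$ extends smoothly to $W_j(\zeta)+m_j$. Likewise, the new value of $s(\zeta)$ extends smoothly to $1+(s(\zeta)-1)|1+\kappa'|^2$. This proves (c). ∎

## Appendix B: Connectedness and the Rank Condition

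We prove Lemma 6.1.

**Connectedness.** From any point of $M_j$, we can increase $s$ while keeping every $\operatorname{Re}W_i$ fixed and letting $|\operatorname{Im}W_i|$ grow. This path stays in $M_j$.

For large $s$, induction on $i$ gives $\Phi_i=s+O(\sqrt s)$, uniformly in the arguments of the $W$'s. So for large $s_1$, the part of $M_j$ with $s\ge s_1$ is the product of a half-line and a torus. Hence $M_j$ is connected.

**Setting up the induction.** Let $\mathfrak g$ be the complex Lie algebra generated by $D$ and $\bar D$. We must show that it spans the complexified tangent space at every point. On $M_0$, the fields $D$ and $\bar D$ already do so. Let $j\ge1$, assume full rank on $M_{j-1}$, and suppose the rank is deficient at some point of $M_j$.

Write $M_j$ as the product of a circle with $\mathcal U=\{\Phi_j>0\}\subset M_{j-1}$. The set $\mathcal U$ is connected because $M_j$ is. The field $D$ is invariant under rotation of $W_j$ and projects to the field $D$ on $\mathcal U$. Trajectories in $\mathcal U$ lift to $M_j$, since the fiber is compact.

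By Theorem 2.2, the rank is then deficient at every point of $M_j$. At each point, the span of $\mathfrak g$ therefore projects isomorphically onto the complexified tangent space of $\mathcal U$. Thus there is a unique complex one-form $\alpha$ on $\mathcal U$ such that
$$\alpha(Y)=\frac{YW_j}{W_j}\qquad\text{for all }Y\in\mathfrak g .$$
The identity $d\alpha(Y,Y')=Y\alpha(Y')-Y'\alpha(Y)-\alpha([Y,Y'])$ shows that $\alpha$ is closed. Since $E_jW_jZ_j=\Phi_j$, we also have
$$\alpha+\bar\alpha=\frac{d\Phi_j}{\Phi_j}. \tag{10}$$

**The form $\alpha$ is rational in $W$ alone.** From now on, $W=(W_0,\dots,W_{j-1})$, and similarly for $Z$. The differentials of $s,W_0,\dots,W_{j-1}$ form a basis of the complexified cotangent space of $\mathcal U$. These functions are therefore algebraically independent. By the defining equations, they generate the field
$$\mathbb K=\mathbb C(s,W)=\mathbb C(s,Z).$$
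As derivations of $\mathbb K$, the field $\bar D$ is $\partial/\partial s$ at fixed $W$, and $D$ is $\partial/\partial s$ at fixed $Z$.

For $Y\in\mathfrak g$, the functions $Ys$, $YW_i$ with $i<j$, and $YW_j/W_j$ belong to $\mathbb K$. This holds for $D$ and $\bar D$, and it is preserved by brackets. Solving a linear system shows that $\alpha$ has coefficients in $\mathbb K$.

Since $\alpha(\bar D)=0$, the form $\alpha$ has no $ds$ term. Since it is closed, its coefficients do not depend on $s$. Hence, for rational functions $h_i$,
$$\alpha=\sum_{i<j}h_i(W)\,dW_i,\qquad \bar\alpha=\sum_{i<j}\bar h_i(Z)\,dZ_i .$$

**Complexification.** Let $M_{j-1}^{\mathbb C}$ be the set of complex triples $(s,W,Z)$ with $E_iW_iZ_i=\Phi_i\ne0$ for all $i<j$. Here $Z$ is no longer required to be the conjugate of $W$. Each of $(s,W)$ and $(s,Z)$ identifies this set with a Zariski open subset of $\mathbb C^{j+1}$. Equation (10) holds on it as an identity between rational forms.

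We claim that $M_{j-1}^{\mathbb C}$ contains a point at which
$$\Phi_j=0,\qquad D\Phi_j\ne0,\qquad \bar D\Phi_j\ne0. \tag{11}$$
Near such a point, both $W$ and $Z$ are local coordinates on the hypersurface $\{\Phi_j=0\}$. A generic nearby point of this hypersurface thus avoids the poles of all $h_i(W)$ and all $\bar h_i(Z)$. There the left side of (10) is holomorphic, while the right side has a pole. This contradiction completes the induction, so it remains to prove the claim.

**Proof of the claim.** Row $j$ differs from row $0$, so there is a last index $k$ with $\gamma:=\gamma_{jk}\ne0$. Write
$$\Phi_j=\Psi+\gamma\xi_k,\qquad \Psi=s+\sum_{i<k}\gamma_{ji}\xi_i .$$
On $\{\Phi_j=0\}$, the numbers $W_k$ and $Z_k$ are the roots of
$$q(x)=x^2-(2+\Psi/\gamma)\,x+\Phi_k/E_k .$$
Moreover,
$$\bar D\Phi_j=\bar D\Psi-\frac{\gamma\,\bar D\Phi_k}{E_kW_k}.$$
Where $\bar D\Psi\ne0$, this vanishes exactly when $W_k$ equals
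$$\omega=\frac{\gamma\,\bar D\Phi_k}{E_k\,\bar D\Psi}.$$

We show that $\bar D\Psi$ and $\Theta=q(\omega)$ are nonzero elements of $\mathbb C(s,W_0,\dots,W_{k-1})$. Set $s=1$ and $W_i=Rw_i$, with fixed $w_i\ne0$, and let $R\to\infty$. By induction on $i$,
$$Z_i=O(1),\qquad \bar D\Phi_i=1+O(1/R),\qquad \bar D\Psi=1+O(1/R).$$
Hence $\omega=\gamma/E_k+O(1/R)$, and
$$\Theta=\frac{\Phi_k-\Psi}{E_k}+O(1)=\frac R{E_k}\sum_{i<k}(\gamma_{ji}-\gamma_{ki})\,w_i+O(1).$$

Suppose $\Theta\equiv0$. Then $\gamma_{ji}=\gamma_{ki}$ for all $i<k$, so $\Psi=\Phi_k$. It follows that $\omega=\gamma/E_k$ and $\Theta=\omega(\omega-2)$, and hence $\gamma=2E_k$. Row $j$ would then be the reflection of row $k$, which safety excludes. So $\Theta\not\equiv0$. By conjugation, $D\Psi\not\equiv0$ and $\bar\Theta\not\equiv0$.

The zeros and poles of $\bar D\Psi$, $D\Psi$, $\Theta$ and $\bar\Theta$ lie in a proper subvariety of $M_{k-1}^{\mathbb C}$. Its image in the space of $(s,\xi_0,\dots,\xi_{k-1})\in\mathbb C^{k+1}$ has dimension at most $k$.

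Now consider the hyperplane $\{\Phi_j=0\}$ in the space of $(s,\xi_0,\dots,\xi_{j-1})$. All variables except $\xi_k$ are free coordinates on it, so a generic point avoids that image. A generic point also has $\Phi_i\ne0$ for all $i<j$, because the rows are distinct and each $\Phi_i$ has coefficient $1$ on $s$.

Lift such a point to $M_{j-1}^{\mathbb C}$ by taking $W_i$ and $Z_i$ to be the roots of $x^2-(2-\xi_i)x+\Phi_i/E_i$. At the lifted point, $q(W_k)=0\ne q(\omega)$, so $\bar D\Phi_j\ne0$. Symmetrically, $D\Phi_j\ne0$. This establishes (11). ∎
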